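# Which Slope Is Right? Sample Sizes for Telling Outcome-Dependent from Outcome-Independent Censoring of a Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a covariate is right-censored, an analysis that lets censoring depend on the outcome can contradict one that lets it depend on the covariate. In a Huntington disease study, Han et al. (2026) found that the two slopes can differ even in sign. We ask how many participants are needed for the data to show which analysis is right. For normal linear regression with a small slope $\beta$ and a covariate with at most exponential tails, the answer depends on the ratio $r$ of the two slopes and on a bound $L$ for the censoring hazard. The minimax sample size has order $\beta^{-2}$ when $r\le0$ or $r>1+L$. It has order $\beta^{-4\lceil L/(1-r)\rceil}$ when $0<r<1$, away from the jumps of this exponent. It is exponential in $\beta^{-2}$ when $1<r<1+L$. The infinitely many polynomial regimes come from a moment problem on the half-line, and they are attained by a test that fits no nuisance model. In an example with about 58% censoring, a doubled slope cannot be reliably exposed with 37 million participants.

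## 1 Introduction

Trials in early Huntington disease are planned around the slope of an outcome $Y$ on the time $X$ remaining until Stage 1 of the disease. Many participants leave a study first, at a time $C$, so the data consist of $Y$, $W=\min(X,C)$ and $\Delta=I(X\le C)$. Han et al. (2026) showed how much the handling of these exits matters in the PREDICT-HD study. For one cognitive score, the complete case estimator gives a slope of $2.146$, while their estimator SPYCE gives $-0.603$. They prefer SPYCE on clinical grounds. Could the data have made that choice?

The two estimators rest on different assumptions. SPYCE assumes *outcome-dependent censoring*, $C\perp X\mid Y$. The complete case estimator is consistent under *outcome-independent censoring*, $C\perp Y\mid X$, which allows participants near Stage 1 to leave sooner. Neither assumption implies the other. A significant difference between the estimates shows that one of them fails, but it does not show which. Double robustness does not help, because it operates within the first assumption.

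Earlier work leaves this choice open. Ashner and Garcia (2023) organize the assumptions behind complete case analysis and recommend judging them from subject knowledge. Zhang et al. (2025) test whether $X$ and $C$ are independent, taking $C\perp Y\mid X$ as given. For missing data, Molenberghs et al. (2008) show that every nonignorable model has an ignorable counterpart with equal fit, but the counterpart need not preserve the outcome model.

The closest results concern categorical data. Sjölander and Hägg (2025) show that outcome-independent missingness is testable, because incomplete cases must look like a mixture of complete cases. Simas et al. (2026) obtain tests with the optimal $n^{-1/2}$ separation in total variation on a fixed finite space. These results do not say how much separation a given disagreement in slopes produces, and that is what determines the sample size.

We determine this separation. Suppose the outcome-dependent analysis reports a slope $\beta$ and the outcome-independent analysis reports $r\beta$. A disagreement in sign can be settled at the parametric rate. Attenuation, $0<r<1$, requires a sample size polynomial in $1/\beta$, with an exponent that jumps infinitely often as $r$ approaches 1. Moderate inflation requires an exponential sample size. We prove matching upper and lower bounds in each regime, on the logarithmic scale in the last.

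Our arguments borrow three ideas. Additive hazards preserve normality among survivors (Aalen, 1989; see also Martinussen and Vansteelandt, 2013). Hermite polynomials and moment matching control normal mixtures (Lindsay, 1989; Cai and Low, 2011; Wu and Yang, 2020). Normal tails identify parameters under nonignorable missingness, though only at logarithmic rates (Miao et al., 2016; Ma et al., 2024). Our contribution is the reduction of the choice between the two censoring assumptions to a moment problem, together with the sharp thresholds that follow.

## 2 A Test Between the Two Censoring Assumptions

### 2.1 Two Models and Identifiability

Han et al. (2026) fit a normal linear model with a separate line for each of two risk groups. We work within one group. Fix $K\ge1$, $L>0$, an end of follow-up $\tau\in(0,\infty]$, and a compact set $\Theta\subset\mathbb R\times(0,\infty)$ containing $(0,1)$. Both $X$ and $C$ are nonnegative.

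Let $\mathcal I(b)$ be the set of laws of $(Y,W,\Delta)$ arising when $C\perp Y\mid X$ and $Y\mid X\sim\text{Normal}(a+bX,s^2)$ for some $(a,s)\in\Theta$. The joint law of $(X,C)$ is unrestricted.

Let $\mathcal D(\beta)$ be the set of laws arising when $C\perp X\mid Y$ and $Y\mid X\sim\text{Normal}(\alpha+\beta X,\sigma^2)$ for some $(\alpha,\sigma)\in\Theta$, under the following conditions.

- **(C1)** $X$ has a density $\eta$ whose total variation on $[x,\infty)$ is at most $Ke^{-x}$ for every $x\ge0$.
- **(C2)** $\eta(x)\ge K^{-1}e^{-Kx}$ for $0\le x\le\tau$.
- **(C3)** $C\le\tau$, and given $Y$, $C$ has a hazard bounded by $L$ on $[0,\tau)$.

Condition (C1) implies $\eta(x)\le Ke^{-x}$ and so fixes the unit of time. If $X$ is unit exponential and the exit hazard equals $L$, then $L$ is the odds of being censored. The hazard need not be smooth in either time or outcome.

**Proposition 1 (Identifiability).** *If $b\ne\beta$, then $\mathcal D(\beta)$ and $\mathcal I(b)$ are disjoint.*

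The proof is in Section A.1. Unlimited data would therefore settle any disagreement, and the question is how much data suffices.

By changing the sign of $Y$ we may take $\beta>0$, and we write $b=r\beta$. Define $N(\beta,r)$ as the smallest $n$ for which some test of $\mathcal I(r\beta)$ against $\mathcal D(\beta)$, based on $n$ independent observations, has both error probabilities at most $0.05$ uniformly. We let $\beta\downarrow0$ with $r$ fixed. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the fixed quantities but not on $\beta$.

### 2.2 How One Mechanism Imitates the Other

Write $t=b-\beta$ and $\zeta=t\beta$. For $0<\lambda<L$, let $G=\{y:0<\lambda-ty\le L\}$. Let $P_\lambda\in\mathcal D(\beta)$ have $(\alpha,\sigma)=(0,1)$ and, before $\tau$, exit hazard $\lambda-ty$ for $y\in G$ and $\lambda$ otherwise. Outcomes outside $G$ have size at least of order $1/\beta$, so they are very rare. Let $\phi$ denote the standard normal density.

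**Proposition 2 (Signed Mixture Representation).** *Put $F(u)=\phi(y-bw-\beta u)$ and $\kappa(w)=\exp\{-\lambda w+(b^2-\beta^2)w^2/2\}$. For $y\in G$ and $w<\tau$, the subdensities of complete and censored cases under $P_\lambda$ are*

$$
\begin{aligned}
g_1(y,w)&=\kappa(w)\eta(w)F(0),\\
g_0(y,w)&=\kappa(w)\int_0^\infty\{(\lambda-tbw-\zeta u)F(u)+(1-r)F'(u)\}\,e^{\zeta wu}\eta(w+u)\,du .
\end{aligned}\tag{1}
$$

The proof is in Section A.1. The complete cases follow a normal regression with the wrong slope $b$. For $r>0$, $F(u)$ is the outcome density that this wrong regression assigns to $X=w+u/r$. The censored cases therefore also fit $\mathcal I(b)$, provided the integral in (1) is a mixture of the $F(u)$ with nonnegative weights.

As $\beta\to0$, the weighting in (1) acts on polynomials $p$ as a positive multiple of

$$
\nu_{w,\lambda}(p)=E\{\lambda p(X-w)+(1-r)p'(X-w)\mid X>w\}.\tag{2}
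$$

Call a nonzero polynomial *admissible* if it is nonnegative on $[0,\infty)$. A true mixture gives every admissible polynomial a nonnegative value, so the imitation is exposed at the first degree $d$ for which (2) can be negative. The $d$th moment of $X-w$ affects the outcome only at order $\beta^d$, which suggests a sample size of $\beta^{-2d}$.

### 2.3 The Moment Test and Its Validity

Let $H_j$ be the monic Hermite polynomials, so that $EH_j(m+\xi)=m^j$ for standard normal $\xi$. For $\pi(m)=\sum_j\pi_jm^j$, write $\tilde\pi=\sum_j\pi_jH_j$. If $b>0$, let $\Pi_d$ contain the monic admissible polynomials of degree $d$ with coefficients in $[-1,1]$. If $b\le0$, take $d=1$ and let $\Pi_1$ contain only $\pi(m)=-m$.

For a candidate $(a,s)$, form the residuals $R_i=(Y_i-a-bW_i)/s$. The *moment test of degree $d$* rejects $\mathcal I(b)$ unless some $(a,s)\in\Theta$ satisfies

$$
\Big|\sum_{i}\Delta_iI(W_i\le w)H_j(R_i)\Big|\le z_d\sqrt n\qquad(w\ge0,\ 1\le j\le2d),\tag{3}
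$$

$$
\sum_{i}(1-\Delta_i)I(w<W_i\le w')\,\tilde\pi(R_i)\ge-z_d\sqrt n\qquad(w<w',\ \pi\in\Pi_d).\tag{4}
$$

Condition (3) checks that the complete case residuals have normal moments. Condition (4) checks that censored participants appear to have a nonnegative time left until Stage 1. Neither involves $\eta$ or the exit hazard.

**Theorem 1 (Finite-Sample Validity).** *There is a constant $z_d$, depending only on $d$, for which the moment test rejects with probability at most $0.05$ for every $n$ and every law in $\mathcal I(b)$.*

The proof is in Section A.2.

## 3 Required Sample Sizes

### 3.1 A Given Time to Stage 1 Model

Suppose $\tau<\infty$, and fix $\eta$ satisfying (C1), (C2) and $\Pr(X>\tau)>0$. A truncated normal density qualifies. Define $N_\eta(\beta,r)$ like $N(\beta,r)$, with $\mathcal D(\beta)$ restricted to this $\eta$. Let

$$
\rho_d=\max_{w,\,p}\ \frac{\operatorname{sign}(r-1)\,E\{p'(X-w)\mid X>w\}}{E\{p(X-w)\mid X>w\}},
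$$

where $w\in[0,\tau]$ and $p$ is admissible of degree at most $d$. In particular $\rho_0=0$.

**Theorem 2 (Sample Size under Finite Follow-Up).** *Let $r>0$ and $d\ge1$. If $|r-1|\rho_{d-1}<L<|r-1|\rho_d$, then*

$$N_\eta(\beta,r)\asymp\beta^{-2d},$$

*and the moment test of degree $d$ attains this order. Every $\rho_d$ is finite, and for $r<1$, $\rho_d\to\infty$ as $d\to\infty$.*

The proof is in Section A.5. Every such design thus has infinitely many regimes as $r\uparrow1$.

### 3.2 An Unknown Time to Stage 1 Model

Now let $\tau=\infty$ and let $\eta$ range over all densities satisfying (C1) and (C2). The unit exponential turns out to be least favorable, and the thresholds become explicit.

**Theorem 3 (Minimax Sample Size).** *As $\beta\downarrow0$:*

1. *If $r\le0$ or $r>1+L$, then $N(\beta,r)\asymp\beta^{-2}$.*
2. *If $0<r<1$ and $L/(1-r)$ is not an integer, then*
$$N(\beta,r)\asymp\beta^{-4k},\qquad k=\left\lceil\frac{L}{1-r}\right\rceil .$$
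3. *If $1<r<1+L$, then $\log N(\beta,r)\asymp\beta^{-2}$.*

*The moment test attains the order in part 1 with degree $1$, and the order in part 2 with degree $2k$.*

The proof is in Section A.7. Under independent censoring, order $\beta^{-2}$ observations separate the slopes $\beta$ and $r\beta$ for every $r\ne1$. The excess in parts 2 and 3 is the price of not knowing which variable drives exit.

Each lower bound uses only two laws. In the outcome-dependent one, both $X$ and $C\mid Y$ are exponential, so the common support condition of Han et al. (2026) holds.

**Corollary 1 (Robustness to Both Assumptions).** *There is $c>0$ such that, for all large $n$, every slope estimator errs by at least $c(\log n)^{-1/2}$ with probability above $0.05$ under some law in one of the two models.*

To see this, fix $r\in(1,1+L)$ and take $\beta$ to be a small multiple of $(\log n)^{-1/2}$, so that $n<N(\beta,r)$. An estimator with error below $(r-1)\beta/2$ with probability $0.95$ in both models would give a test, which is impossible. Root-$n$ robustness to nuisance models therefore has no counterpart for the two censoring assumptions.

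## 4 Finite-Sample Behavior

The exponential regime already applies at moderate slopes.

**Proposition 3 (An Explicit Imitation).** *Let $\tau=\infty$, $\eta(x)=e^{-x}$, $r>1$ and $r-1<\lambda<\min(L,2r-1)$. For every $\beta>0$,*

$$
\inf_{Q\in\mathcal I(r\beta)}\mathrm{TV}(P_\lambda,Q)\le\frac{r}{2r-1-\lambda}\exp\left\{-\frac{\lambda+1-r}{(r-1)\beta^2}\right\}+P_\lambda(Y\notin G).
$$

The proof is in Section A.6. In the imitating law, Stage 1 arrives $r$ times sooner, and a fraction $1-1/r$ of those still enrolled leave just before reaching it.

Table 1 evaluates the bound for $\lambda=1.4$ and $L=2.8$, which gives about 58% censoring. The last term is at most $\exp\{-y_0/\beta+1/(2\beta^2)\}+\exp(-y_0^2/2)$, where $y_0=1.4/t$. A test with both errors at most $0.05$ needs $n\ge0.9/\mathrm{TV}$.

**Table 1.** Sample sizes that every test requires. The entries are calculated bounds, not simulations.

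| Slope under $C\perp X\mid Y$ | Slope under $C\perp Y\mid X$ | TV at most | $n$ at least |
|---|---|---|---|
| 0.20 | 0.40 | $5.7\times10^{-5}$ | $1.5\times10^4$ |
| 0.15 | 0.30 | $2.4\times10^{-8}$ | $3.7\times10^7$ |
| 0.30 | 0.45 | $5.2\times10^{-9}$ | $1.7\times10^8$ |

## 5 Reading the Disagreements in PREDICT-HD

Table 2 places three high-risk estimates from Table 3 of Han et al. (2026) in the regimes of Theorem 3. We set $L=1.4$, the study's overall odds of censoring. This is only an illustration: the ratios are noisy, the true hazard bound is unknown, and the orders omit constants.

**Table 2.** Reported slopes and the corresponding regimes.

| Outcome | SPYCE-Non | Complete case | $r$ | Order of $N$ |
|---|---|---|---|---|
| Stroop Color score | $-0.603$ | $2.146$ | $-3.56$ | $\beta^{-2}$ |
| Caudate volume ratio | $-1.882$ | $-0.169$ | $0.09$ | $\beta^{-8}$ |
| Putamen volume ratio | $-1.696$ | $-0.786$ | $0.46$ | $\beta^{-12}$ |

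**The sign reversal is the easiest disagreement to settle.** The test of degree 1 asks whether censored participants lie, on average, on the correct side of the complete case line.

**The disagreements about the leading endpoints are much harder.** At these ratios, an outcome-independent model can imitate the data to leading order until the fourth or sixth moment of the censored residuals.

## 6 Discussion

The two censoring assumptions can always be told apart when they imply different slopes, but the cost ranges from parametric to exponential. When the slopes share a sign and the signal is weak, a good fit may say little about which assumption holds. Reporting both analyses, or recording why participants leave, is then more informative than a goodness-of-fit check.

Several questions remain. We have not determined the order at the threshold values of $r$, or the constant in the exponential regime. The upper bounds use normal errors. The lower bounds persist in any larger model, but could weaken if the dependence between $X$ and $C$ in $\mathcal I(b)$ were restricted.

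# Supplementary Materials

## A Technical Proofs

Write $f(y\mid x)$ and $f^\circ(y\mid x)$ for the outcome densities in $\mathcal D(\beta)$ and $\mathcal I(b)$. In $\mathcal D(\beta)$, put $S(w\mid y)=\Pr(C\ge w\mid Y=y)$, which lies in $[e^{-Lw},1]$ for $w\le\tau$.

A test with both errors at most $0.05$ forces $\mathrm{TV}(P^n,Q^n)\ge0.9$ for every pair of laws that it separates. We combine this with the standard bounds $\mathrm{TV}(P^n,Q^n)\le n\,\mathrm{TV}(P,Q)$ and $\mathrm{TV}(P^n,Q^n)\le\sqrt n\,\|\sqrt{dP}-\sqrt{dQ}\|_2$.

### A.1 Proofs of Propositions 1 and 2

In $\mathcal D(\beta)$, complete cases have subdensity $f(y\mid w)\eta(w)S(w\mid y)$. If the law is also in $\mathcal I(b)$, then $f^\circ(\cdot\mid w)/f(\cdot\mid w)$ is proportional to $S(w\mid\cdot)$ for almost every $w<\tau$. Its logarithm is a bounded polynomial in $y$, hence constant. Thus $a+bw=\alpha+\beta w$ for almost every $w<\tau$, which proves Proposition 1.

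Under $P_\lambda$, for $y\in G$,

$$g_0(y,w)=(\lambda-ty)e^{-(\lambda-ty)w}\int_0^\infty\phi\{y-\beta(w+u)\}\eta(w+u)\,du.$$

Completing the square gives

$$e^{-(\lambda-ty)w}\phi\{y-\beta(w+u)\}=\kappa(w)e^{\zeta wu}F(u).\tag{A.1}$$

Since $F'(u)=\beta(y-bw-\beta u)F(u)$, we also have $(\lambda-ty)F=(\lambda-tbw-\zeta u)F+(1-r)F'$. These identities give $g_0$, and (A.1) at $u=0$ gives $g_1$. ∎

### A.2 Proof of Theorem 1

Use the true $(a,s)$, condition on all $(X_i,C_i)$, and order the participants by $W_i$. Then $R_i=m_i+\xi_i$, where $m_i=b(X_i-W_i)/s$ and the $\xi_i$ are independent standard normals. By Kolmogorov's inequality, the partial sums of $n$ independent centered variables with bounded variances all lie within $z\sqrt n$ of zero, except with probability $O(z^{-2})$. Complete cases have $m_i=0$, so this controls (3).

For (4), let $b>0$, so that $m_i\ge0$. Put $\ell(y)=\min\{1,\inf_{\pi\in\Pi_d}\tilde\pi(y)\}$. The polynomials are monic with bounded coefficients. Hence $\ell(y)=1$ for large $y$, and $|\ell(m+\xi)|\lesssim(1+|\xi|)^d$ uniformly in $m\ge0$. By dominated convergence, there is $m_*$ with $E\ell(m+\xi)\ge0$ for $m>m_*$. For every $\pi\in\Pi_d$,

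$$
\tilde\pi(R_i)\ge
\begin{cases}
\sum_{j=1}^d\pi_j\{H_j(R_i)-m_i^j\},&m_i\le m_*,\\
\ell(R_i)-E\ell(m_i+\xi),&m_i>m_*.
\end{cases}
$$

The right side involves $d+1$ centered sequences with bounded variances, and $|\pi_j|\le1$. Kolmogorov's inequality for these sequences controls (4). For $b\le0$, apply the same argument to $-R_i$. ∎

### A.3 Lemma for the Upper Bounds

Let $p$ be monic and admissible of degree $d\ge1$ if $r>0$. Let $p(u)=-u$ and $d=1$ if $r\le0$. Define

$$
\Gamma_0(w)=\int_0^\infty p(u)\eta(w+u)\,du,\qquad\Gamma_1(w)=\int_0^\infty p'(u)\eta(w+u)\,du,
$$

and $V_\lambda=\lambda\Gamma_0+(1-r)\Gamma_1$. Thus $V_\lambda(w)=\Pr(X>w)\,\nu_{w,\lambda}(p)$.

**Lemma A.1.** *Fix $h,c_0>0$ and a finite $T\le\tau$. Consider the laws in $\mathcal D(\beta)$ for which, on some interval of length $h$ in $[0,T]$, $V_\lambda\le-c_0$ for all $\lambda\in[0,L]$. There is $c_1$ such that, for small $\beta$ and $n\ge c_1\beta^{-2d}$, the moment test of degree $d$ rejects with probability at least $0.95$ under each of them.*

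*Proof.* The functions $I(\Delta=\delta,W\le w)Y^jW^l$ with $j+l\le2d$ form finitely many VC-subgraph classes. By (C1), their envelopes are uniformly bounded in $L_2$. The expected largest deviation of their sample means is therefore $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). The summands in (3) and (4) are linear combinations of these functions with bounded coefficients.

Hence, on an event of probability at least $0.95$, failure to reject implies that some $(a,s)\in\Theta$ satisfies

$$
|E\{\Delta I(W\le w)H_j(R)\}|\le\epsilon,\qquad E\{(1-\Delta)I(w<W\le w')\tilde\pi(R)\}\ge-\epsilon\tag{A.2}
$$

over the ranges in (3) and (4). Here $\epsilon=O(n^{-1/2})$, $R=R(Y,W)$ and $R(y,w)=(y-a-bw)/s$. It suffices to show that (A.2) forces $\epsilon\gtrsim\beta^d$, so we may assume $\epsilon\le\beta^d$.

**Step 1: the variances agree.** The event $B=\{X\le\beta^{1/2}\}$ has probability $\gtrsim\beta^{1/2}$. On it, $\Pr(\Delta=0\mid X,Y)\le L\beta^{1/2}$. So (A.2) gives $E[H_j\{R(Y,X)\}\mid B]=O(\beta^{1/2})$ for $j=1,2$, and $\operatorname{var}\{R(Y,X)\mid B\}=1+O(\beta^{1/2})$. Direct calculation shows that this variance is $\sigma^2/s^2+O(\beta^3)$. Therefore

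$$\sigma^2/s^2=1+O(\beta^{1/2}).\tag{A.3}$$

**Step 2: complete cases determine the risk set.** Put

$$M_j(w)=\int H_j\{R(y,w)\}S(w\mid y)f(y\mid w)\,dy.$$

By (A.2), $|\int_0^wM_j\eta|\le\epsilon$ for $1\le j\le2d$ and $w\le T$. Let $\|v\|$ be the supremum of $|v|$ plus the total variation of $v$ on $[0,T]$. Conditions (C1) and (C2) give $\|1/\eta\|=O(1)$, so integration by parts yields

$$\Big|\int_0^TvM_j\Big|\lesssim\|v\|\,\epsilon\qquad(1\le j\le2d).\tag{A.4}$$

Let $\|v\|=O(1)$, and let $\chi$ be a polynomial of degree at most $d$ with bounded coefficients. Because $C\perp X\mid Y$,

$$
E\int_0^{W\wedge T}v(w)\tilde\chi\{R(Y,w)\}\,dw=\int_0^T\!\!\int_0^\infty\!\!\int v(w)\tilde\chi\{R(y,w)\}S(w\mid y)f(y\mid w+u)\eta(w+u)\,dy\,du\,dw.
$$

The range $u>U=\beta^{-1/2}$ contributes $O(e^{-U/2})$. With $\gamma=\beta s/\sigma^2$, we have

$$
\frac{f(y\mid w+u)}{f(y\mid w)}=\psi(w,u)\,e^{\gamma uR(y,w)-\gamma^2u^2/2},\qquad
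\log\psi=\frac{\beta u(a-\alpha+tw)}{\sigma^2}+\Big(\gamma^2-\frac{\beta^2}{\sigma^2}\Big)\frac{u^2}2 .
$$

For $u\le U$, $\psi=1+O(\beta^{1/2})$ and $\|\psi(\cdot,u)\|=O(1)$. For $0\le m\le1$, Taylor's theorem gives

$$e^{mx-m^2/2}=\sum_{j\le d}\frac{m^jH_j(x)}{j!}+O\{m^{d+1}(1+|x|)^{d+1}e^{|x|}\}.$$

At $m=\gamma u$, the remainder contributes $O(\beta^{d+1})$ to the triple integral.

The product of $\tilde\chi(x)$ with the sum equals $\sum_{l\le2d}c_l(m)H_l(x)$ with bounded $c_l(m)$. Orthogonality of the $H_j$ gives $c_0(m)=\chi(m)$. For fixed $u$, (C1) gives $\|v\,\psi(\cdot,u)\,\eta(\cdot+u)\|=O(e^{-u})$. By (A.4), the terms with $l\ge1$ therefore contribute $O(\epsilon)$ in total. We conclude that

$$
E\int_0^{W\wedge T}v(w)\tilde\chi\{R(Y,w)\}\,dw=\int_0^T\!\!\int_0^Uv(w)M_0(w)\psi(w,u)\chi(\gamma u)\eta(w+u)\,du\,dw+O(\epsilon+\beta^{d+1}).\tag{A.5}
$$

**Step 3: the censored cases violate (A.2).** For small $\beta$, $\pi(m)=\gamma^dp(m/\gamma)$ belongs to $\Pi_d$. Let $\omega$ be the tent function of height 1 on the interval in the lemma. Since $\omega(0)=0$ and $H_j'=jH_{j-1}$,

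$$
\omega(W)\tilde\pi(R)=\int_0^{W\wedge T}\Big[\omega'(w)\,\tilde\pi\{R(Y,w)\}-\frac bs\,\omega(w)\,\widetilde{\pi'}\{R(Y,w)\}\Big]dw .
$$

Apply (A.5) with $\chi=\pi$ and with $\chi=(b/s)\pi'$. At $\gamma u$, these equal $\gamma^dp(u)$ and $r(\sigma^2/s^2)\gamma^dp'(u)$. Moreover $M_0=\bar S+O(\beta)$, where $\bar S(w)=\int S(w\mid y)f(y\mid0)\,dy$. With (A.3), we obtain

$$E\{\omega(W)\tilde\pi(R)\}=\gamma^d\int_0^T\bar S\,(\omega'\Gamma_0-r\omega\Gamma_1)+O(\epsilon+\beta^{d+1/2}).$$

By (A.4), the complete cases contribute

$$E\{\Delta\omega(W)\tilde\pi(R)\}=\gamma^dp(0)\int_0^T\omega\bar S\eta+O(\epsilon+\beta^{d+1}).$$

Now $\Gamma_0'=-\Gamma_1-p(0)\eta$, and $\bar\lambda=-\bar S'/\bar S$ lies in $[0,L]$. Subtracting and integrating by parts gives

$$E\{(1-\Delta)\omega(W)\tilde\pi(R)\}=\gamma^d\int_0^T\omega\bar S\,\{\bar\lambda\Gamma_0+(1-r)\Gamma_1\}+O(\epsilon+\beta^{d+1/2}).$$

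The integral is at most $-c_0e^{-LT}h/2$. The left side is at least $-\epsilon$ by (A.2), since $\omega$ is an average of indicators of intervals. As $\gamma\asymp\beta$, it follows that $\epsilon\gtrsim\beta^d$. ∎

### A.4 Lemma for the Polynomial Lower Bounds

**Lemma A.2.** *Let $r>0$, $0<\lambda<L$ and $d\ge1$. Assume either (a) the setting of Section 3.1, or (b) $\tau=\infty$, $\eta(x)=e^{-x}$ and $r<1$. Suppose $\nu_{w,\lambda}(p)>0$ for all finite $w\in[0,\tau]$ and all admissible $p$ of degree less than $d$. Then some $Q\in\mathcal I(r\beta)$ satisfies $\|\sqrt{dP_\lambda}-\sqrt{dQ}\|_2=O(\beta^d)$, so any test requires $n\gtrsim\beta^{-2d}$.*

*Proof.* We replace the signed weights in (1) by nonnegative weights with the same moments of orders $0,\dots,d-1$.

**Step 1: matching moments.** Consider linear functionals on polynomials of degree less than $d$. Let $\mathcal M$ be the convex cone generated by evaluations at points $u>0$. Its dual cone consists of zero and the admissible polynomials. Each $\nu_{w,\lambda}$ is strictly positive on the latter, so it lies in the interior of $\mathcal M$.

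These functionals form a compact set, being continuous in $w$ in case (a) and constant in case (b). Cover that set by finitely many open simplices with vertices in $\mathcal M$. Barycentric coordinates then represent every nearby functional, measurably, by a nonnegative measure on one fixed finite subset of $(0,\infty)$.

Let $T=\min(\tau,1/\beta)$ and $\eta_w(u)=\eta(w+u)/\Pr(X>w)$. In both cases $\eta_w(u)=O(e^{-u})$ uniformly in $w\le T$. Define

$$\nu_w^\beta(F)=\int_0^\infty\{(\lambda-tbw-\zeta u)F(u)+(1-r)F'(u)\}e^{\zeta wu}\eta_w(u)\,du .$$

Since $tbw$ and $\zeta w$ are $O(\beta)$, the restriction of $\nu^\beta_w$ to these polynomials converges to $\nu_{w,\lambda}$ uniformly in $w\le T$. For small $\beta$, it is therefore represented by a nonnegative measure $\mu_w$ on the finite set. The mass of $\mu_w$ tends to $\lambda$ uniformly.

**Step 2: the imitating law.** Define a finite measure $Q^0$ on $\{W\le T\}$. For $w<T$, give it complete and censored subdensities

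$$q_1=\kappa(w)\eta(w)F(0),\qquad q_0=\kappa(w)\Pr(X>w)\int F\,d\mu_w .$$

In case (a), also give it the outcome subdensity $\kappa(\tau)\int_0^\infty F(u)e^{\zeta\tau u}\eta(\tau+u)\,du$ on $\{W=\tau,\Delta=0\}$. Assign $X=C=w$ to complete cases, and $C=w$, $X=w+u/r$ to censored cases. Then $Y\mid X,C\sim\text{Normal}(bX,1)$, so the normalization $Q$ of $Q^0$ lies in $\mathcal I(b)$.

**Step 3: the distance.** Put $z=y-bw$ and $B=\{w\le T,\ |z|\le\beta^{-1/2}\}$. We have $\kappa=O(1)$ on $[0,T]$. Normal and exponential tail bounds then show that $P_\lambda$ and $Q^0$ give the complement of $B$ mass $O(e^{-c/\beta})$ for some $c>0$.

For small $\beta$, $y\in G$ throughout $B$. By (1) and (A.1), the two measures differ on $B$ only through

$$g_0-q_0=\kappa(w)\Pr(X>w)\Big\{\nu^\beta_w(F)-\int F\,d\mu_w\Big\}.$$

The Taylor polynomial of $F$ at $u=0$, of degree $d-1$, cancels in this difference. Also

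$$F^{(d)}(u)=\beta^dH_d(z-\beta u)\phi(z)e^{\beta uz-\beta^2u^2/2}.$$

So on $B$, the Taylor remainder and its derivative are $O\{\beta^d\phi(z)(1+|z|)^d(1+u)^{2d}e^{u/4}\}$. It follows that, on $B$,

$$|g_0-q_0|\lesssim\beta^d\kappa(w)\Pr(X>w)\phi(z)(1+|z|)^d,\qquad q_0\gtrsim\kappa(w)\Pr(X>w)\phi(z).$$

Hence $\int_B(g_0-q_0)^2/q_0=O(\beta^{2d})$, and $\|\sqrt{dP_\lambda}-\sqrt{dQ^0}\|_2=O(\beta^d)$. Normalizing $Q^0$ at most doubles this distance. ∎

### A.5 Proof of Theorem 2

Admissible polynomials of degree at most $d$, scaled to unit coefficient norm, form a compact set. The denominator in $\rho_d$ is continuous and positive, so the maximum is finite and attained.

Choose $\lambda$ with $|r-1|\rho_{d-1}<\lambda<L$. Then Lemma A.2 applies and gives the lower bound.

Since $L<|r-1|\rho_d$, some admissible $p$ of degree at most $d$ has $V_L(w)<0$ at some $w\in[0,\tau]$. Its degree must be exactly $d$, and we scale it to be monic. By continuity, $V_L\le-c_0$ on an interval, and $V_\lambda\le V_L$ for $\lambda\le L$. Lemma A.1 gives the upper bound.

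Finally let $r<1$, and take $\eta$ right-continuous. The measure $\delta_0+\eta(u)\,du+|d\eta|$ on $[0,\infty)$ has a finite exponential moment, so polynomials are dense in its $L_2$ space. Choose polynomials $q_j$ converging in that space to the indicator of $\{0\}$, and put $p_j=q_j^2$. Then $Ep_j(X)\to0$, while

$$-Ep_j'(X)=p_j(0)\eta(0)+\int_{(0,\infty)}p_j\,d\eta\to\eta(0)>0.$$

Hence $\rho_d\to\infty$. ∎

### A.6 Proof of Proposition 3

Put $\lambda_0=\lambda+1-r\in(0,r)$, $x_0=\lambda_0/\zeta$ and $D(w,u)=\kappa(w)e^{\zeta wu-w-u}$. Integrating the $F'$ term in (1) by parts gives

$$
g_1=D(w,0)F(0),\qquad g_0=(r-1)D(w,0)F(0)+\int_0^\infty\{\lambda_0-\zeta(w+u)\}D(w,u)F(u)\,du.\tag{A.6}
$$

Construct $Q$ as follows. Let $X$ be exponential with rate $r$, and let $Y=bX+\xi$. Independently of $\xi$, let the exit hazard at $w<X$ be $\{\lambda_0-\zeta(w+u)\}_+$, where $u=r(X-w)$. A participant still enrolled at time $X$ is recorded as censored with probability $1-1/r$.

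For these last participants we may increase $X$ by an arbitrarily small amount, shifting $Y$ accordingly, so that $X>C$. Thus $Q$ is a total variation limit of laws in $\mathcal I(b)$. The marginal law of $Y$ is the same under $Q$ and $P_\lambda$.

When $rX\le x_0$, we have $w+u\le x_0$, so the positive part has no effect. The cumulative hazard is then $\lambda_0w-\zeta rXw+t^2w^2/2$. Since $rX=rw+u$, the density of $u$ jointly with remaining enrolled at $w$ is

$$\exp\{-rw-u-\lambda_0w+\zeta(rw+u)w-t^2w^2/2\}=D(w,u).$$

The density of remaining enrolled until $X=w$ is $rD(w,0)$. The part of $Q$ with $rX\le x_0$ therefore has the subdensities (A.6), restricted to $w\le x_0/r$ and $u\le x_0-rw$.

On $\{y\in G\}$, this part exceeds $P_\lambda$ by at most the contribution of the negative weights in (A.6). Their total mass is

$$
\int_0^{x_0/r}\!\!\int_{x_0-w}^\infty\zeta(w+u-x_0)D(w,u)\,du\,dw=\int_0^{x_0/r}\frac{\zeta D(w,x_0-w)}{(1-\zeta w)^2}\,dw\le e^{-x_0}\Big(\frac r{r-\lambda_0}-1\Big).
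$$

Here we used $\zeta w\le\lambda_0/r<1$ and $\log D(w,x_0-w)=-x_0-(r-1)w(1-\zeta w/2)\le-x_0$. Adding $\Pr(rX>x_0)=e^{-x_0}$ and $Q(Y\notin G)$ bounds the mass of $(Q-P_\lambda)_+$, which proves the result. ∎

### A.7 Proof of Theorem 3

The Laguerre polynomials $\mathcal L_j$ are orthonormal for $e^{-u}du$ and satisfy $\mathcal L_j(0)=1$. By the Cauchy–Schwarz inequality, every polynomial $q$ of degree at most $j$ satisfies

$$q(0)^2\le(j+1)\int_0^\infty q(u)^2e^{-u}\,du,\tag{A.7}$$

with equality for $q=\mathcal L_0+\dots+\mathcal L_j$.

**Lower bounds.** Take $\eta(x)=e^{-x}$ throughout.

For part 1, use independent exponential censoring with rate $L$, intercept 0 and variance 1. The full-data laws with slopes $\beta$ and $b$ have Kullback–Leibler divergence $(1-r)^2\beta^2$. Pinsker's inequality gives $N\gtrsim\beta^{-2}$.

For part 2, choose $(k-1)(1-r)<\lambda<L$. An admissible $p$ of degree below $2k$ has the form $\Sigma_0(u)+u\Sigma_1(u)$, where each $\Sigma_i$ is a sum of squares of polynomials of degree at most $k-1$ (Schmüdgen, 2017, Chapter 3). So (A.7) gives $p(0)\le kEp(X)$. Since $Ep'(X)=Ep(X)-p(0)$ and $X$ is memoryless,

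$$\nu_{w,\lambda}(p)\ge\{\lambda-(k-1)(1-r)\}\,Ep(X)>0.$$

Lemma A.2 with $d=2k$ gives $N\gtrsim\beta^{-4k}$.

For part 3, choose $\lambda$ as in Proposition 3. The set $G$ contains $\{|y|<c/\beta\}$ for some $c>0$, and $Y=\beta X+\xi$. Both terms of that bound are therefore $O(e^{-c'/\beta^2})$ for some $c'>0$, which gives $\log N\gtrsim\beta^{-2}$.

**Upper bounds in parts 1 and 2.** We verify the hypothesis of Lemma A.1 uniformly over $\eta$. If $r\le0$, then $p(u)=-u$ gives $V_\lambda\le-\Pr(X>1)$ on $[0,1]$. By (C2), this probability is bounded away from zero.

For $r>0$, we have $V_\lambda\le V_L$. For any $0<\theta<1$, Fubini's theorem gives

$$
\int_0^\infty e^{\theta w}V_L(w)\,dw=EJ(X),\qquad J(x)=e^{\theta x}\int_0^xe^{-\theta u}\{Lp(u)+(1-r)p'(u)\}\,du .
$$

We choose $p$ and $\theta$, independently of $\eta$, so that $J$ is a nonzero polynomial that is nonpositive on $[0,\infty)$.

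If $r>1+L$, take $p(u)=u$ and $\theta=L/(r-1)$. Then $J(x)=-(r-1)x$.

If $0<r<1$, take $\theta=L/\{k(1-r)\}<1$. Let $p(u)$ be the monic multiple of $q(\theta u)^2$, where $q=\mathcal L_0+\dots+\mathcal L_k$. Equality in (A.7) gives $p(0)=(k+1)\int_0^\infty\theta e^{-\theta u}p(u)\,du$. Integration by parts then yields

$$J(x)=(1-r)\Big\{p(x)-(k+1)\int_0^\infty\theta e^{-\theta v}p(x+v)\,dv\Big\}.$$

This is nonpositive by (A.7) applied to $q(\theta x+\cdot)$. Its leading coefficient is $-(1-r)k\ne0$.

In both cases, (C2) gives $EJ(X)\le-c$ for some $c>0$, uniformly in $\eta$. By (C1), $V_L(w)=O(e^{-w})$ and $V_L$ is uniformly Lipschitz. Hence there is a fixed $T_0$ with $\int_0^{T_0}e^{\theta w}V_L(w)\,dw\le-c/2$. Some $w_0\le T_0$ then has $V_L(w_0)\le-c/(2T_0e^{T_0})$. The Lipschitz bound supplies an interval of fixed length on which $V_L$ is at most half this value. Lemma A.1 now applies, with $d=1$ or $d=2k$.

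**Upper bound in part 3.** We compare normal tails, in the spirit of Ma et al. (2024). Fix $c_*>L\max_\Theta\sigma^2/(r-1)$ and put $y_*=c_*/\beta$. Consider the six cells

$$\{\Delta=1,\ Y\in[y,y+\beta^2],\ W\in[w,w+\beta^2]\},\qquad y\in\{-y_*,0,y_*\},\quad w\in\{0,1\}.$$

Both $\log f$ and $\log f^\circ$ vary by $O(\beta)$ within a cell. For $P\in\mathcal D(\beta)$ and $Q\in\mathcal I(b)$, the cell probabilities are therefore

$$
\begin{aligned}
&\beta^2f(y\mid w)\,P(w\le X\le w+\beta^2)\,e^{-\vartheta(y,w)+O(\beta)},\qquad0\le\vartheta(y,w)\le Lw,\\
&\beta^2f^\circ(y\mid w)\,Q(\Delta=1,\ w\le W\le w+\beta^2)\,e^{O(\beta)},
\end{aligned}
$$

respectively. The first is at least $\delta=e^{-c/\beta^2}$ for a constant $c$.

Suppose $P$ and $Q$ differ by at most $\beta\delta$ on all six cells. Then $\Lambda=\log(f^\circ/f)$ satisfies

$$|\Lambda(\pm y_*,w)-\Lambda(0,w)|\le Lw+O(\beta),\qquad w\in\{0,1\}.$$

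Adding the two differences at $w=0$ gives $y_*^2(\sigma^{-2}-s^{-2})=O(\beta)$. Consequently,

$$\Lambda(y_*,1)-\Lambda(0,1)-\Lambda(y_*,0)+\Lambda(0,0)=y_*\Big(\frac b{s^2}-\frac\beta{\sigma^2}\Big)=\frac{c_*(r-1)}{\sigma^2}+O(\beta).$$

The left side is at most $L+O(\beta)$, which contradicts the choice of $c_*$ for small $\beta$.

The two models' sets of cell probability vectors are thus at least $\beta\delta$ apart in the maximum norm. Choose the model whose set is nearer to the observed frequencies. By Chebyshev's inequality, both errors are at most $0.05$ once $n$ is a large multiple of $(\beta\delta)^{-2}$. Hence $\log N\lesssim\beta^{-2}$. ∎
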